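# Learning Beyond the Breakdown Point: Minimax Rates for Decentralized Learning with Any Number of Byzantine Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized learning, the nodes of a network train models by talking to their neighbors, some of whom may be Byzantine. Robust gossip methods benefit from collaboration only below a breakdown point set by the spectral gap of the honest subgraph. We determine what can be learned without any such condition. Suppose that every honest node has $m$ samples, that degrees are at most $\Delta$, and that a node lies in a connected set of $n$ honest nodes. We show that this node can match any learning algorithm run on a constant fraction of the $nm$ pooled samples. The additive price is $O(\log\Delta\log n/m)$ for exp-concave losses, and its square root for bounded losses. The method builds on the Gibbs-weighted aggregation of FedCBO. A matching lower bound gives the minimax rates for agnostic classification and for model aggregation, up to universal constants. The results are information-theoretic: on general graphs our protocol needs exponential communication.

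## 1. Introduction

Decentralized learning replaces the central server by a communication graph. A node then learns about distant data only through its neighbors, and a faulty neighbor can misreport everything that lies behind it. Robust gossip algorithms withstand this when the faulty neighbors of each node are few compared with the algebraic connectivity of the honest subgraph [7, 9, 11]. The condition is restrictive. An honest path of $n$ nodes has algebraic connectivity of order $n^{-2}$, so a single faulty neighbor already violates it.

This leaves a basic question. *Beyond the breakdown point, how much can a node gain over learning alone?* Consider a problem of complexity $d$ in which $s$ samples give excess risk $d/s$. A node working alone achieves $d/m$, while $n$ nodes that trust each other achieve $d/(nm)$. We ask where the truth lies when the $n$ nodes are merely connected, do not know one another, and are surrounded by adversaries.

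Our starting point is the FedCBO method of Carrillo, García Trillos, Li and Zhu [3] for clustered federated learning. There, an agent scores other agents' models $\theta_j$ with its own loss $L$ and forms the average
$$
\frac{\sum_j \theta_j\, e^{-\eta L(\theta_j)}}{\sum_j e^{-\eta L(\theta_j)}}.\tag{1}
$$
Cluster memberships are never needed. By a quantitative Laplace principle, the average is good when the agent's own group carries enough mass near the optimum.

On a graph, this suggests training one model for every connected set of $n$ nodes and aggregating the models by (1). The honest set may have prior mass as small as $\Delta^{-2n}$, so the resulting bound is of order
$$
\frac{d}{nm}+\frac{n\log\Delta}{m}.
$$
This is never smaller in order than $\sqrt{d\log\Delta}/m$. Filtering hop by hop, each node with its own loss, incurs the same additive price.

We make two changes. First, the choice among extensions of a set of $k$ nodes is scored with the *pooled* loss of those $k$ nodes. Doubling the set has entropy $O(k\log\Delta)$ and is judged on about $km$ samples, so each doubling costs only $O(\log\Delta/m)$. If the set contains a liar the scores are meaningless, but the resulting model is itself judged at the previous scale. Second, samples are released one at a time, and the scales run with a delay between them. This prevents the adversary from fitting its reports to the samples on which they will be judged.

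### 1.1 Contributions and related works

#### 1.1.1 Contributions

**(1)** We give a reduction from centralized learning to decentralized learning with any number of Byzantine nodes. It works on every graph and for every base learner (Theorem 2.2).

**(2)** We prove that its price $\log\Delta\,\log n/m$ is unavoidable, even if the faulty nodes follow the protocol and only hold different data (Theorem 2.3).

**(3)** We obtain the minimax rates for classification and aggregation (Theorem 2.4). In the example above, with bounded degree and $n\ge d$, the answer is $\Theta(\log d/m)$.

#### 1.1.2 Related work in Byzantine-robust decentralized learning

Robust gossip is analyzed in [7, 11]. Gaucher, Dieuleveut and Hendrikx [9] locate its breakdown point, up to a constant, at the algebraic connectivity of the honest subgraph. Their impossibility result concerns averaging arbitrary vectors, so it leaves our statistical question open.

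Filtering neighbors' models by local loss appears in [6, 10]. As far as we know, no guarantee for such rules improves with the number of honest nodes on an arbitrary graph with arbitrary faults. In [3], robustness to attacks is suggested as a subject for experiments, and there is no restricted communication graph. We have not seen the question posed in the minimax form used here.

Learning with a dishonest majority has been studied when all reports reach the learner directly [2, 4]. In particular, [4] uses a small trusted sample to select from a list of candidates. Multi-agent bandits with malicious neighbors on graphs are treated in [14].

#### 1.1.3 Related work in aggregation and adaptive estimation

Exponential weights and the progressive mixture rule are classical [5], and Lemma A.1 is their standard analysis. Recursive mixing along a tree goes back to context-tree weighting [15]. There, the data are trusted; here, each branch supplies its own data, which may be forged.

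The cost of not knowing which sources are relevant is studied in [12]. Our lower bound adapts the second moment method used in [1] to hide a path in a tree. The new ingredient is a signal of harmonically decaying strength that encodes the future turns of the path. The simulation in Remark 3 follows [8].

### 1.2 Notation

The risk of a predictor $f$ is $R(f)=\mathbb E_{z\sim D}\,\ell(f,z)$. For a learning algorithm $A$, we write $\mathcal E_A(s)$ for its expected risk after $s$ independent samples from $D$. Logarithms are natural unless marked, $H_r=\sum_{l\le r}1/l$, and $\asymp$ hides universal constants.

### 1.3 Organization of the paper

Section 2 contains the model, the results and the algorithm. Sections 3 and 4 prove the upper and lower bounds, and Section 5 derives the minimax rates. Section 6 lists open questions. Auxiliary lemmas are in the Appendix.

## 2. Gibbs aggregation on untrusted networks

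### 2.1 Model formulation

A finite graph $G$ of maximum degree at most $\Delta$ is known to all nodes. Communication proceeds in synchronous rounds along edges. A node knows which neighbor sent a message, but there are no signatures.

A fixed, unknown set of nodes is *honest*. Each honest node holds $m$ samples from an unknown distribution $D$, all independent. The other nodes are *faulty*.

**Assumption 1.** The faulty nodes are controlled by one adversary. It knows $D$, the honest set and the protocol, and it sees every message in the network as soon as it is sent. It has no other access to honest samples.

Nodes from another cluster may simply be counted as faulty. Our guarantee therefore applies to all clusters of a heterogeneous network at once.

**Definition 2.1.** A walk from $v$ is *admissible* if each of its prefixes with $t$ steps visits at least $1+t/2$ distinct nodes. A set $\mathcal W$ of admissible walks from $v$ is *$(\alpha,n)$-thick* if:

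- it is nonempty and closed under taking prefixes;
- its walks visit only honest nodes;
- whenever a walk in $\mathcal W$ visits fewer than $n$ nodes, at least a fraction $\alpha$ of its one-step extensions are in $\mathcal W$.

If $v$ lies in a connected set of $n$ honest nodes, the prefixes of a depth-first traversal form a $(1/\Delta,n)$-thick set. Indeed, such a traversal never has more backward steps than forward steps. In a complete graph with $N$ nodes, $h$ of them honest, the honest simple paths form an $(h/(2N),\lceil h/2\rceil)$-thick set.

### 2.2 Main theoretical results

**Assumption 2.** The predictors form a convex set, $\ell$ takes values in $[0,\infty)$, and $f\mapsto e^{-\eta\ell(f,z)}$ is concave for every $z$.

For example, the square loss with predictions and labels in $[-1,1]$ satisfies this with $\eta=1/8$.

**Theorem 2.2 (Oracle inequality).** *Let Assumption 1 hold, let $T=\lfloor m/4\rfloor\ge1$, and let $A$ be any learning algorithm. Fix a depth parameter $\bar L\le T$. Suppose that an honest node $v$ has an $(\alpha,n)$-thick set of walks. For an integer $0\le L\le\bar L$ with $2^L\le n$, put*
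$$B=4L\log(1/\alpha)+(L+1)\log2 .$$

*(i) Under Assumption 2, the output $\hat f_v$ of Algorithm 1 satisfies*
$$\mathbb E\,R(\hat f_v)\le \mathcal E_A(2^LT)+\frac{B}{\eta T}.$$
*The algorithm does not use $\alpha$, $n$ or $L$.*

*(ii) For an arbitrary loss with values in $[0,1]$, a version of Algorithm 1 tuned to $B$ outputs a randomized predictor with*
$$\mathbb E\,R(\hat f_v)\le \mathcal E_A(2^LT)+\sqrt{B/(2T)}.$$

*In particular, both bounds hold with $\alpha=1/\Delta$ whenever $v$ lies in a connected set of $n$ honest nodes.*

The next results concern two standard problems.

- **Classification.** The loss is the 0–1 loss, and excess risk is measured against a class of VC dimension $d$.
- **Aggregation.** The loss is the square loss on $[-1,1]$, and excess risk is measured against a given dictionary of at most $2^d$ functions.

Fix $\Delta\ge3$ and $n\ge2$, and set
$$b=\lfloor\log_2(\Delta-1)\rfloor,\qquad r=\min\{n-1,\lfloor d/b\rfloor\}.$$
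We assume $d\ge b$, so that $r\ge1$.

**Theorem 2.3 (Lower bound).** *Let $\varepsilon^2=\min\{1,\,bH_r/(40m)\}$. There is a tree of maximum degree at most $\Delta$, with root $v$, for which the following holds. For every protocol, there are an honest path of $n$ nodes starting at $v$, a distribution $D$ and an adversary such that the expected excess risk of $v$ is at least*

- *$\varepsilon/4$ in classification, for any class of VC dimension $d$;*
- *$3\varepsilon^2/4$ in aggregation, for a suitable fixed dictionary.*

*The faulty nodes follow the protocol, using samples from other distributions.*

Define the *minimax excess risk* as the smallest expected excess risk that can be guaranteed to $v$ on every graph of degree at most $\Delta$, whenever $v$ lies in a connected set of $n$ honest nodes. Protocols may depend on the graph and on $n$. In aggregation we also take the worst dictionary.

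**Theorem 2.4 (Minimax rates).** *Let*
$$\Phi=\min\Big\{1,\ \frac{d}{nm}+\frac{b\log(1+r)}{m}\Big\}.$$
*The minimax excess risk is $\asymp\sqrt\Phi$ in classification and $\asymp\Phi$ in aggregation.*

The last sentence of Assumption 1 cannot be dropped. Without it, collaboration gains at most a constant factor.

**Proposition 2.5.** *Suppose the adversary knows the samples of $v$ in advance. Then, for every $n$, every protocol has worst-case expected excess classification risk at least $\frac18\min\{1,\sqrt{d/(4m)}\}$ at the midpoint $v$ of a path with $2n-1$ nodes. This holds even though $v$ lies in a connected set of $n$ honest nodes.*

### 2.3 The algorithm

An admissible walk has *level $i$* if it ends at the moment it first visits its $2^i$-th distinct node. It then has fewer than $2^{i+1}$ steps. The trivial walk $(v)$ has level $0$.

The *children* of a level-$i$ walk $\gamma$ are the level-$(i+1)$ walks that begin with $\gamma$. For a child $\gamma'$, let $p(\gamma')$ be the probability that a simple random walk started at the end of $\gamma$ follows the remaining steps of $\gamma'$. No child is a prefix of another, so these weights sum to at most $1$.

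In a *phase*, every node releases some data. For each admissible walk with fewer than $2^{\bar L+1}$ steps, the data of its last node are relayed back along the walk, tagged with the walk and the current position. A relay accepts a message only from the neighbor prescribed by the tag. Missing or malformed messages are replaced by a default value. Each phase lasts $2^{\bar L+1}$ rounds and ends before the next begins.

For a walk $\gamma$, the *report* of a node on $\gamma$ is what $v$ receives along the prefix ending at the first visit to that node. If $\gamma$ is honest, all of its reports are correct.

**Algorithm 1** (at node $v$).

1. In phase $0$, release the first $T$ samples. In phase $s=1,\dots,2T$, release sample number $T+s$.
2. For each $L=0,\dots,\bar L$, compute predictors $g_{\gamma,1},\dots,g_{\gamma,T}$ for all walks $\gamma$ from $v$ of level at most $L$, in decreasing order of level.
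   - At level $L$, let every $g_{\gamma,t}$ be the output of $A$ on the $2^LT$ samples reported along $\gamma$ in phase $0$.
   - At lower levels, use Algorithm 2. If $\gamma$ has no children, use a default predictor.

   Then set $\bar g^L=T^{-1}\sum_t g_{(v),t}$.
3. Run exponential weights over $\bar g^0,\dots,\bar g^{\bar L}$, with prior weights $2^{-(L+1)}$, on samples $3T+1,\dots,4T$ of $v$. Output the average $\hat f_v$ of the $T$ mixtures formed before each update.

**Algorithm 2** (aggregation at a walk $\gamma$ of level $i<L$).

Initialize $w(\gamma')=p(\gamma')$ for each child $\gamma'$. For $t=1,\dots,T$:

1. Let $z_{t,1},\dots,z_{t,2^i}$ be the reports of the distinct nodes of $\gamma$ in phase $t+L-1-i$.
2. For $k=1,\dots,2^i$, set
$$f_{t,k}=\frac{\sum_{\gamma'}w(\gamma')\,g_{\gamma',t}}{\sum_{\gamma'}w(\gamma')},\qquad\text{then}\qquad w(\gamma')\leftarrow w(\gamma')\,e^{-\eta\ell(g_{\gamma',t},\,z_{t,k})}.$$
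3. Output $g_{\gamma,t}=2^{-i}\sum_k f_{t,k}$.

Since $L\le T$, only phases up to $2T$ are used.

**Remark 1 (Cost).** The protocol transmits raw samples, and the number of walks per node can be of order $\Delta^{2^{\bar L+1}}$. If $G$ is a tree, one may use simple paths only. Communication and computation are then polynomial, apart from the calls to $A$. The same proof gives Theorem 2.2 with $\alpha=1/\Delta$ and $n$ equal to the number of nodes on the longest honest simple path from $v$. This case includes the instance of Theorem 2.3.

## 3. The oracle inequality

**Proof of Theorem 2.2.** We first prove (i). Fix $L$ and an $(\alpha,n)$-thick set $\mathcal W$.

**Step 1: Timing.** Let $\mathcal F_s$ be generated by the honest samples with index at most $T+s$, together with the internal randomness of the adversary and of $A$. By Assumption 1, every report of phase $s$, true or forged, is $\mathcal F_s$-measurable.

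The predictors at level $L$ are $\mathcal F_0$-measurable. By downward induction, if $\gamma$ has level $i<L$, then $g_{\gamma,t}$ is $\mathcal F_{t+L-1-i}$-measurable.

Now let $\gamma$ have level $i<L$ and put $s=t+L-1-i$. It follows that the predictors $g_{\gamma',t}$ of *all* its children are $\mathcal F_{s-1}$-measurable. So are the weights at the start of iteration $t$.

If moreover $\gamma\in\mathcal W$, then $z_{t,1},\dots,z_{t,2^i}$ are the true samples number $T+s$ of distinct honest nodes. They are independent of each other and of $\mathcal F_{s-1}$. The mixture $f_{t,k}$ depends only on $\mathcal F_{s-1}$ and on $z_{t,1},\dots,z_{t,k-1}$. Hence
$$
\mathbb E\,\ell(f_{t,k},z_{t,k})=\mathbb E\,R(f_{t,k}),\qquad
\mathbb E\,\ell(g_{\gamma',t},z_{t,k})=\mathbb E\,R(g_{\gamma',t}).\tag{2}
$$

**Step 2: The mass of honest children.** Let $\gamma\in\mathcal W$ have level $i<L$, and let $\Gamma$ be the set of its children that lie in $\mathcal W$. Continue $\gamma$ by a simple random walk until it has visited $2^{i+1}\le n$ nodes or has left $\mathcal W$.

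Each step stays in $\mathcal W$ with conditional probability at least $\alpha$. Walks in $\mathcal W$ are admissible, so fewer than $2^{i+2}$ steps are taken. Therefore
$$p(\Gamma)\ge\alpha^{2^{i+2}}.\tag{3}$$
In particular, $\mathcal W$ contains walks of every level up to $L$.

**Step 3: One doubling.** Define
$$\Psi_i=\max_{\gamma\in\mathcal W\text{ of level }i}\ \frac1T\sum_{t=1}^T\mathbb E\,R(g_{\gamma,t}).$$
Apply Lemma A.1, with the set $\Gamma$, to the $2^iT$ updates of Algorithm 2 at $\gamma$. Taking expectations and using (2) gives
$$
\sum_{t,k}\mathbb E\,R(f_{t,k})\le 2^iT\,\Psi_{i+1}+\frac1\eta\log\frac1{p(\Gamma)} .
$$
An exp-concave loss is convex, so $R(g_{\gamma,t})\le2^{-i}\sum_kR(f_{t,k})$. Divide by $2^iT$ and use (3) to obtain
$$\Psi_i\le\Psi_{i+1}+\frac{4\log(1/\alpha)}{\eta T}.$$
A level-$L$ walk in $\mathcal W$ reports $2^LT$ genuine samples in phase $0$, so $\Psi_L=\mathcal E_A(2^LT)$. Summing over the levels and using convexity again,
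$$\mathbb E\,R(\bar g^L)\le\Psi_0\le\mathcal E_A(2^LT)+\frac{4L\log(1/\alpha)}{\eta T}.$$

**Step 4: Choice of depth.** The samples used in the last step of Algorithm 1 are never released, so they are independent of all the $\bar g^{L}$. Lemma A.1 with $\Gamma=\{L\}$, together with convexity, gives
$$\mathbb E\,R(\hat f_v)\le\mathbb E\,R(\bar g^L)+\frac{(L+1)\log2}{\eta T}.$$
This proves (i).

**Step 5: Bounded losses.** For a finitely supported distribution $q$ over predictors, define
$$\ell_\eta(q,z)=-\frac1\eta\log\sum_f q(f)\,e^{-\eta\ell(f,z)}.$$
This loss satisfies Assumption 2, because $e^{-\eta\ell_\eta}$ is linear in $q$. It equals $\ell$ on point masses. By Hoeffding's lemma,
$$\sum_fq(f)\,\ell(f,z)\le\ell_\eta(q,z)+\eta/8.$$
Run Algorithm 1 with $\ell_\eta$, treating the outputs of $A$ as point masses. By (i), the resulting randomized predictor has expected risk at most $\mathcal E_A(2^LT)+B/(\eta T)+\eta/8$. The choice $\eta=\sqrt{8B/T}$ proves (ii). ∎

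**Remark 2.** The term $\eta/8$ is paid once, rather than at each level. This is why (ii) grows like $\sqrt L$ and not like $L$, as is needed to match Theorem 2.3.

## 4. The lower bound

**Proof of Theorem 2.3.**

**Step 1: The instance.** Consider $br\le d$ points $(l,c)$, with $1\le l\le r$ and $1\le c\le b$, and give them probabilities
$$\pi(l,c)=\frac1{b\,l\,H_r}.$$
For a sequence $\tau=(\tau_1,\dots,\tau_j)$ with $0\le j\le r$ and $\tau_l\in\{\pm1\}^b$, let $P_\tau$ be the following distribution. The point $x$ has law $\pi$, and the label $y\in\{\pm1\}$ satisfies
$$
\mathbb E[y\mid x=(l,c)]=\begin{cases}\varepsilon\,\tau_{l,c},&l\le j,\\ 0,&l>j.\end{cases}
$$
In classification, we place the points in a shattered set. In aggregation, the dictionary consists of the $2^{br}$ functions $(l,c)\mapsto\varepsilon\sigma_{l,c}$, where $\sigma$ ranges over sequences of length $r$.

Let $G$ be the complete $2^b$-ary tree of depth $r$, with its nodes labeled by the sequences $\tau$. Its degree is at most $2^b+1\le\Delta$. Attach to each leaf a path of $n-1-r$ further nodes carrying the label of that leaf.

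Draw a leaf $\sigma$ uniformly at random. The honest nodes are the $n$ nodes on the branch through $\sigma$, and $D=P_\sigma$. A faulty node with label $\tau$ draws $m$ samples from $P_\tau$ and follows the protocol.

The output of $v$ is then a function of the collection $Y$ of all samples in the tree, and of independent randomness. It suffices to bound what $Y$ reveals about $\sigma$.

**Step 2: A second moment.** Let $Q$ be the law of $Y$ when *every* node samples from the distribution given by its label. Let $\Lambda_\sigma$ be the density, relative to $Q$, of the law of $Y$ given $\sigma$. Only the honest nodes at depths $0,\dots,r-1$ contribute to it. A sample $((l,c),y)$ held at depth $i$ contributes the factor $1+\varepsilon\sigma_{l,c}y$ if $l>i$, and the factor $1$ otherwise.

Put $\kappa=m\varepsilon^2/(bH_r)\le1/40$. Suppose that the longest common prefix of $\sigma$ and $\sigma'$ has length $j$. Under $Q$ the nodes are independent, and a node lying on only one of the two branches contributes a factor of mean $1$. Hence
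$$
\mathbb E_Q[\Lambda_\sigma\Lambda_{\sigma'}]
=\prod_{i=0}^{j}\Big(1+\frac{\varepsilon^2}{bH_r}\sum_{l>i}\frac{\langle\sigma_l,\sigma'_l\rangle}{l}\Big)^{m}
\le\exp\Big(\kappa\sum_{l=1}^r\frac{\min\{l,j+1\}}{l}\,\langle\sigma_l,\sigma'_l\rangle\Big).\tag{4}
$$

Fix $1\le k\le r$ and a sequence $\tau$ of length $k$. Let $\sigma,\sigma'$ be independent uniform extensions of $\tau$, and condition on $j\ge k$. The terms with $l\le j+1$ contribute at most $\kappa b(j+1)$ to the exponent in (4). For $l>j+1$, the products $\sigma_{l,c}\sigma'_{l,c}$ are independent uniform signs. We use
$$\cosh u\le e^{u^2/2},\qquad \sum_{l>j+1}\frac{(j+1)^2}{l^2}\le j+1 .$$
They show that the conditional expectation of (4) is at most $e^{\kappa'b(j+1)}$, where $\kappa'=\kappa+\kappa^2/2\le1/32$.

Since $\mathbb P(j-k\ge t)\le2^{-bt}$, the variable $b(j-k)$ is stochastically dominated by a geometric variable $Z$ with $\mathbb P(Z\ge s)=2^{-s}$. For this variable,
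$$\mathbb E\,e^{\kappa'Z}=\frac1{2-e^{\kappa'}}\le e^{2\kappa'}.$$
The density of $Y$ given $\sigma_{\le k}=\tau$ is $\Lambda_\tau=\mathbb E[\Lambda_\sigma\mid\sigma_{\le k}=\tau]$. We have shown that
$$
\log\mathbb E_Q\Lambda_\tau^2\le\kappa'\big(b(k+1)+2\big)\le4\kappa'bk\le\frac{bk}8.\tag{5}
$$

**Step 3: Information at every scale.** The mutual information $I(\sigma_{\le k};Y)$ is at most the average Kullback–Leibler divergence from $Q$ of the law of $Y$ given $\sigma_{\le k}$. By Jensen's inequality, each of these divergences is at most $\log\mathbb E_Q\Lambda_\tau^2$. Thus (5) gives
$$I(\sigma_{\le k};Y)\le bk/8\qquad\text{for every }1\le k\le r.$$

Let $\mu_{l,c}=\mathbb E[\sigma_{l,c}\mid Y]$ and $a_l=b^{-1}\sum_c\mathbb E\,\mu_{l,c}^2$. Lemma A.2(b) yields $\sum_{l\le k}a_l\le k/4$ for every $k$. The weights $1/l$ are decreasing, so summation by parts gives
$$
\omega:=\sum_{l,c}\pi(l,c)\,\mathbb E\,\mu_{l,c}^2=\frac1{H_r}\sum_{l=1}^r\frac{a_l}{l}\le\frac14 .
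$$
By Lemma A.2(a), the two excess risks are at least $\varepsilon/4$ and $3\varepsilon^2/4$ on average over $\sigma$. Each bound therefore holds for some $\sigma$. ∎

**Remark 3 (Small networks suffice).** The tree is exponentially large, but Byzantine nodes can simulate it.

Take $v$, followed by $r$ layers of $2^b$ nodes, followed by a path of $n-1-r$ nodes. Join consecutive layers completely, so that degrees are at most $2^{b+1}$. In layer $j$, only the node indexed by $\sigma_j$ is honest.

A faulty node $a$ in layer $j+1$ sends nothing to the next layer. Toward the honest node of layer $j$, it simulates the whole subtree rooted at $(\sigma_{\le j},a)$. In this simulation, each node hears nothing from the previous layer except from its parent.

The output of $v$ is again a fixed function of $Y$ and independent randomness, so the same bound holds. Taking $b=1$, at most $d$ faulty nodes in a graph of degree $4$ force the logarithmic price, however large $n$ is.

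## 5. Minimax rates

**Proof of Theorem 2.4.**

*Lower bounds.* Since $H_r\ge\log(1+r)$, Theorem 2.3 gives the term $b\log(1+r)/m$. For the term $d/(nm)$, let $G$ be a path of $n$ honest nodes, and apply Lemma A.2(a) and (c) with $s=nm$. The larger of the two bounds has the claimed order.

*Upper bounds.* Take $\bar L=L=\lfloor\log_2(r+1)\rfloor\ge1$, so that $2^L\le n$. If $L>T$, then $\Phi$ is bounded below by a universal constant and there is nothing to prove. Otherwise, apply Theorem 2.2 with $\alpha=1/\Delta$.

Since $\Delta\le2^{b+1}$, we have $B=O(b\log(1+r))$. Also, either $r+1=n$ or $r+1>d/b$, so
$$\frac d{2^L}\le\frac{2d}{r+1}\le2\max\Big\{\frac dn,\ b\Big\}.$$

In classification, let $A$ be empirical risk minimization. Its expected excess risk on $s$ samples is at most $C\sqrt{d/s}$ for a universal constant $C$ [13]. Theorem 2.2(ii) then gives $O(\sqrt\Phi)$.

In aggregation, let $A$ be the progressive mixture over the dictionary with the uniform prior. By Lemma A.1 and convexity, its expected excess risk is at most $8d\log2/s$. Theorem 2.2(i) then gives $O(\Phi)$. ∎

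**Proof of Proposition 2.5.** Use the distributions of Lemma A.2(c) with $s=m$. A fair coin decides which half of the path is honest. The adversary draws $\sigma'$ from the posterior law of $\sigma$ given the samples of $v$. The faulty half follows the protocol with samples drawn according to $\sigma'$.

Given the samples of $v$, the parameters of the left and right halves are independent posterior draws, whatever the coin shows. The coin is therefore independent of these two parameters and of the output of $v$. At each point where the parameters differ, the output disagrees with $\sigma$ with conditional probability $1/2$.

The parameters differ at $x$ with probability $(1-\mathbb E\mu_x^2)/2$. Hence the expected excess risk is at least $\varepsilon(1-\omega)/4\ge\varepsilon/8$. ∎

## 6. Conclusions

Connectivity of the honest nodes is enough for collaboration to help. In the worst case over graphs, the price of not knowing whom to trust is $\log\Delta/m$ for each doubling of the pooled sample, and this price is exact up to constants.

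Several questions remain open. The main one is whether a polylogarithmic price can be achieved on every graph with polynomial communication. We also do not know the optimal rate for each individual graph, which may be smaller when the honest subgraph expands well. Finally, our bounds hold in expectation and our protocol shares raw samples, so high-probability and private versions would be of interest.

## Appendix A. Auxiliary lemmas

**Lemma A.1 (Laplace principle for sequential Gibbs averages).** *Let Assumption 2 hold. Let $p$ be positive weights on a finite set, with total mass at most $1$. Given arbitrary predictors $g_{a,k}$ and points $z_k$, for $k\le K$, define*
$$w_k(a)=p(a)\exp\Big(-\eta\sum_{j<k}\ell(g_{a,j},z_j)\Big),\qquad f_k=\frac{\sum_aw_k(a)\,g_{a,k}}{\sum_aw_k(a)}.$$
*Then, for every nonempty set $\Gamma$,*
$$\sum_k\ell(f_k,z_k)\le\sum_{a\in\Gamma}\frac{p(a)}{p(\Gamma)}\sum_k\ell(g_{a,k},z_k)+\frac1\eta\log\frac1{p(\Gamma)}.$$

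*Proof.* Let $W_k=\sum_aw_k(a)$. Concavity gives $e^{-\eta\ell(f_k,z_k)}\ge W_{k+1}/W_k$. Since $W_1\le1$, multiplying over $k$ gives $\exp(-\eta\sum_k\ell(f_k,z_k))\ge W_{K+1}$. Keep only the terms of $W_{K+1}$ with $a\in\Gamma$, apply Jensen's inequality with the weights $p(a)/p(\Gamma)$, and take logarithms. ∎

**Lemma A.2.** *Let $\sigma$ be uniform on $\{\pm1\}^X$ for a finite set $X$. Given $\sigma$, let $x\sim\pi$ and let $y\in\{\pm1\}$ satisfy $\mathbb E[y\mid x]=\varepsilon\sigma_x$. For an observation $Y$, put*
$$\mu_x=\mathbb E[\sigma_x\mid Y],\qquad \omega=\sum_x\pi(x)\,\mathbb E\mu_x^2.$$

*(a) Any possibly randomized predictor computed from $Y$ has expected excess risk, over the Bayes predictor, at least $\varepsilon(1-\sqrt\omega)/2$ for the 0–1 loss and at least $\varepsilon^2(1-\omega)$ for the square loss.*

*(b) For every $X'\subseteq X$, we have $\sum_{x\in X'}\mathbb E\mu_x^2\le2I(\sigma_{X'};Y)$.*

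*(c) If $\pi$ is uniform on $d$ points, $Y$ consists of $s$ independent samples, and $\varepsilon^2=\min\{1,d/(4s)\}$, then $\omega\le1/2$.*

*Proof.* (a) The excess 0–1 risk of $f$ is $\varepsilon\sum_x\pi(x)\,\mathbb P(f(x)\ne\sigma_x)$. Given $Y$, each of these probabilities is at least $(1-|\mu_x|)/2$, and the first claim follows from the Cauchy–Schwarz inequality. The excess square risk is $\sum_x\pi(x)(f(x)-\varepsilon\sigma_x)^2$. Given $Y$, each square has mean at least $\varepsilon^2(1-\mu_x^2)$.

(b) Pinsker's inequality gives $\mathbb E\mu_x^2\le2I(\sigma_x;Y)$. The signs are independent, so $\sum_{x\in X'}I(\sigma_x;Y)\le I(\sigma_{X'};Y)$.

(c) One sample has $\chi^2$-divergence $\varepsilon^2$ from a sample with an unbiased label, so $I(\sigma;Y)\le s\varepsilon^2$. By (b), $\omega\le2s\varepsilon^2/d\le1/2$. ∎
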